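\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}

\title{Hardness of compiling product-formula Hamiltonian simulation for fixed hardware}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product formula simulates a Hamiltonian by a sequence of Pauli rotations. When their order is free, a compiler can choose it so as to save Clifford gates. Trenkwalder, Scerri, O'Brien and Dunjko called this task gate set conversion and proved it NP-hard, by a reduction that encodes the hard instance in the list of available gates. This leaves open how hard the task is on a fixed device, and how well it can be approximated. We prove that it is NP-hard to approximate within some constant factor on a line of qubits with the gates $H$, $S$, CNOT and SWAP, even for Pauli strings of weight at most three. We then determine the best efficient approximation ratio up to logarithmic factors, assuming that 3SAT with $s$ clauses needs randomized time $2^{s^{1-o(1)}}$. On a line of $Q$ qubits, compiling each rotation separately achieves ratio $O(Q)$. Ratio $Q/\log^4Q$ is impossible on every connected architecture, even for commuting rotations. The same lower bound holds for parity network and Pauli network synthesis.
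\end{abstract}

\section{Introduction}\label{sec:intro}

The size of the problems that a quantum computer can treat depends on how economically algorithms are translated into its native gates. A central example is Hamiltonian simulation by product formulas~\cite{lloyd}. For a linear combination of Pauli strings $P_j$ on $Q$ qubits, one uses
\begin{equation}\label{eq:product}
\exp\Big(-i\tau\sum_j\alpha_jP_j\Big)\approx\prod_j\exp(-i\tau\alpha_jP_j)
\end{equation}
and implements each factor by conjugating a native rotation with Clifford gates~\cite{whitfield}. Consecutive factors can share many of these gates~\cite{hastings}, so the cost depends on the order of the product.

Trenkwalder, Scerri, O'Brien and Dunjko~\cite{tsod} formalized the joint choice of the order and the Clifford gates as the gate set conversion (GSC) problem and proved that it is $\mathsf{NP}$-hard. Their reduction creates a many-qubit gate from $\{I,H\}^{\otimes Q}$ for each edge of an input graph, so the device changes with the instance. It does not cover the device used in their numerical work, a line with $H$, $S$, CNOT and SWAP gates, and they prove no hardness of approximation. This raises two questions. Is the problem still hard when only the Hamiltonian varies? How close to the optimum can an efficient compiler be guaranteed to come?

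The closest related problem is parity network synthesis, which is GSC for diagonal rotations and all-to-all CNOT gates. Amy, Azimzadeh and Mosca~\cite{amy} proved it $\mathsf{NP}$-complete when all gates share a target, and when the inputs are encoded. Goubault de Brugi\`ere and Martiel~\cite{gdbm} introduced its Clifford version, Pauli network synthesis, and record the hardness of the general case as a conjecture. Recent progress concerns the synthesis of one prescribed operator with all-to-all connectivity. That problem is $\mathsf{NP}$-complete for CNOT circuits~\cite{acuaviva,pavlogiannis}, where it is also $\mathsf{APX}$-hard~\cite{acuaviva}, and for Clifford circuits~\cite{jorgensen}; the last result builds on work of Li and Guan. Every constant ratio is $\mathsf{NP}$-hard for a version of CNOT minimization in which the connectivity is part of the input~\cite{jiang}. Routing with SWAP gates alone is $\mathsf{NP}$-hard on a path when the gate order is prescribed~\cite{ito}, and for commuting gates when the hardware graph is an input and the initial placement is free~\cite{stargalla}. We know of no earlier hardness result for GSC on a line, and of no super-constant inapproximability result for GSC on any fixed architecture.

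We answer both questions. First, GSC is $\mathsf{NP}$-hard to approximate within some constant factor on the device of Ref.~\cite{tsod}, already for 3-local Hamiltonians of bounded degree (Theorem~\ref{thm:line}). This implies the theorem of Ref.~\cite{tsod}. Second, on any connected architecture, an efficient algorithm with ratio $Q/\log^4Q$ would solve 3SAT with $s$ clauses in randomized time $2^{O(s^{0.98})}$ (Theorem~\ref{thm:tight}). Unless such a 3SAT algorithm exists, compiling the rotations one by one has the best worst-case ratio on the line, up to logarithmic factors.

Sec.~\ref{sec:gsc} defines the problem and gives the circuit constructions we need. Sec.~\ref{sec:complexity} states the theorems and outlines their proofs, and Sec.~\ref{sec:discussion} discusses their scope. The complete proofs are in Appendices~\ref{app:line} and~\ref{app:tight}.

\section{Gate set conversion}\label{sec:gsc}

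We identify Pauli strings that differ by a phase, since a sign only reverses a rotation angle. They then form the vector space $\F_2^{2Q}$, on which Clifford conjugation acts linearly. It preserves the bilinear form $\omega$, where $\omega(P,P')=1$ if $P$ and $P'$ anticommute and $\omega(P,P')=0$ otherwise. For $z\in\F_2^Q$ we write $Z^z=\prod_qZ_q^{z_q}$. The symbol $\log$ denotes the binary logarithm.

For a gate sequence $(m_1,\dots,m_k)$ and $0\le t\le k$, put $C_t=m_1\cdots m_t$ and $P^{(t)}=C_t^\dagger PC_t$.

\begin{definition}[GSC~\cite{tsod}]
Let $T$ (the targets) and $N$ (the natives) be sets of non-identity Pauli strings, and let $M$ be a set of Clifford gates. A sequence over $M$ \emph{resolves} $P$ at time $t$ if $P^{(t)}\in N$. The task is to minimize the length of a sequence that resolves every $P\in T$ at some time. We denote the minimum by $\opt(T)$.
\end{definition}

Inserting the native rotations at these times and finally undoing $C_k$ implements the product in Eq.~\eqref{eq:product} in some order. We fix $N$ and $M$ in advance, so that $T$ is the only input.

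\begin{definition}[Hardware model]
A \emph{hardware model} specifies for every $Q$, in time polynomial in $Q$, a connected graph on the qubits and sets $M$ and $N$ with the following properties.
\begin{itemize}
\item Each gate in $M$ acts on a vertex or an edge. The set $M$ contains $H$ and $S$ on every vertex, and SWAP and at least one orientation of CNOT on every edge.
\item Each string in $N$ is supported on a vertex or an edge, and $N$ contains every $Z_q$.
\end{itemize}
In a \emph{line model} the graph is the path $1,2,\dots,Q$.
\end{definition}

The device of Ref.~\cite{tsod} is the line model with only the listed gates and $N=\{Z_q\}\cup\{Z_qZ_{q+1}\}$.

\subsection{Individual conversion}

The naive strategy resolves one target, undoes its gates, and proceeds to the next. We describe a version that works on any graph. Both orientations of CNOT are available at constant cost, by conjugation with SWAP.

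For a sequence of CNOT and SWAP gates write $C_tZ_qC_t^\dagger=Z^{f_q}$, and call $f_q$ the \emph{row} at $q$. The rows form a basis of $\F_2^Q$, and each $Z^{f_q}$ is resolved at time $t$. A SWAP exchanges two adjacent rows, and a CNOT adds one to the other. A \emph{tour} of the row at $q$ follows a depth-first walk on a spanning tree rooted at $q$, applying a SWAP on each edge both when descending and when ascending. It brings this row next to every other row and returns all rows to their places. Hence $O(Q)$ gates suffice to add any subset of the other rows to a chosen row.

\begin{lemma}\label{lem:single}
A target supported in a connected set of $d$ qubits is resolved by a sequence of $O(d)$ gates whose product is the identity.
\end{lemma}
\begin{proof}
Use $H$ and $S$ to turn the target into a product of $Z$'s. One tour inside the connected set adds up the rows in its support. Then undo all gates, using $S^\dagger=S^3$.
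\end{proof}

\begin{proposition}\label{prop:naive}
If every qubit lies in the support of $O(1)$ natives, as in any line model, individual conversion uses $O(Q)\cdot\opt(T)$ gates.
\end{proposition}
\begin{proof}
Discard the targets that are already native. If $P$ is first resolved at time $t$, then $P^{(t)}$ is a native whose support meets that of $m_t$. Thus each gate resolves $O(1)$ new targets and $\opt(T)=\Omega(|T|)$. Lemma~\ref{lem:single} gives a solution of length $O(Q|T|)$.
\end{proof}

\subsection{Simultaneous conversion}

Linear dependencies among the targets can lower the cost per target to a constant.

\begin{lemma}\label{lem:clique}
If $z_1,\dots,z_d\in\F_2^Q$ are linearly independent, all strings $Z^{z_i+z_j}$ with $i\ne j$ are resolved by one sequence of $O(Q^2)$ CNOT and SWAP gates whose product is the identity.
\end{lemma}
\begin{proof}
Suppose that $z_1,\dots,z_{i-1}$ are rows. By independence, the expansion of $z_i$ in the rows uses some row other than these, and one tour turns that row into $z_i$. When all $z_i$ are rows, send each on another tour, adding each $z_j$ to it and at once removing $z_j$ again. Finally undo all gates.
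\end{proof}

\section{Computational complexity}\label{sec:complexity}

An algorithm has ratio $\rho$ if it outputs a number between $\opt(T)$ and $\rho\opt(T)$. In particular, our lower bounds apply to compilers that output a circuit.

\subsection{Hardness on a line}

\begin{theorem}\label{thm:line}
There is a constant $\varepsilon>0$ such that, in every line model, GSC is $\mathsf{NP}$-hard to approximate with ratio $1+\varepsilon$. This holds even if every target has weight at most three and every qubit lies in the support of a bounded number of targets. It also holds if only two-qubit gates are counted.
\end{theorem}

The proof is in Appendix~\ref{app:line}; we outline it here. Two groups of qubits are separated by a long idle stretch, so the cost is governed by the number of qubits sent across. Each occurrence of a literal in a formula gets one qubit on each side, and its truth value is the choice of which one crosses. Further targets force certain crossings to precede others. These precedence constraints contain a cycle if a clause is false or two opposite literals are both true.

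A general Clifford circuit need not move qubits intact. We bound its length through the rank of a matrix that records which anticommuting strings appear on opposite sides of the stretch, and in which order. A linear number of cycles raises this rank by a linear amount.

\begin{corollary}
In every line model, deciding whether $\opt(T)\le k$ for given $T$ and $k$ is $\mathsf{NP}$-complete.
\end{corollary}
\begin{proof}
Hardness follows from the gap reduction behind Theorem~\ref{thm:line}. By Lemma~\ref{lem:single} an optimal sequence has length $O(Q|T|)$, and it can be checked by conjugating the targets gate by gate.
\end{proof}

\subsection{A nearly tight bound for every architecture}

\begin{theorem}\label{thm:tight}
Fix a hardware model, a rational $\theta\in(0,1/8)$, and $c>3/(1-8\theta)$. Suppose that a bounded-error randomized polynomial-time algorithm has ratio $Q/(\log Q)^c$ on target sets $T\subseteq\{I,Z\}^{\otimes Q}$, for all large $Q$. Then 3SAT with $s$ clauses can be decided with bounded error in time $\exp\big(s^{1-\theta}(\log s)^{O(1)}\big)$.

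The same conclusion follows from such an algorithm for the minimum CNOT count of a parity network or of a Pauli network.
\end{theorem}

Both network problems allow a CNOT on every ordered pair of qubits. A parity network has no other gates and has $N=\{Z_q\}$. In a Pauli network, one-qubit Clifford gates are free and $N$ consists of all strings of weight one.

The proof is in Appendix~\ref{app:tight}. From a formula we build a graph with many more than $Q$ vertices. If the formula is satisfiable, the edges can be covered with little overlap by sets of at most $Q/2$ vertices, each containing nearly $Q^2$ edges on average. Otherwise all small vertex sets are sparse. We give each vertex $i$ a random label $z_i\in\F_2^Q$ and each edge $ij$ the target $Z^{z_i+z_j}$. In the first case Lemma~\ref{lem:clique} gives a polylogarithmic cost per target. In the second case the compiler must keep producing independent random strings, and a counting argument shows that each costs nearly $Q$ gates.

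The assumption in the next corollary is the randomized, clause-count form of Manurangsi's Almost-Exponential Time Hypothesis~\cite{manurangsi}. We do not use the Exponential Time Hypothesis itself, whose refutation is reported there.

\begin{corollary}\label{cor:tight}
Assume that for no $\eta>0$ can 3SAT with $s$ clauses be decided with bounded error in time $2^{O(s^{1-\eta})}$. Then none of the problems in Theorem~\ref{thm:tight} has a polynomial-time algorithm with ratio $Q/\log^4Q$. In particular, the ratio in Proposition~\ref{prop:naive} is optimal up to a factor $O(\log^4Q)$.
\end{corollary}
\begin{proof}
Take $\theta=1/40$, for which $3/(1-8\theta)=15/4<4$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Order-agnostic compilation remains hard when the device is fixed and has the simplest connectivity. Under the assumption of Corollary~\ref{cor:tight}, every efficient compiler also misses savings of a factor almost $Q$ on some inputs. Substantially better guarantees for heuristic or learned compilers must therefore use structure in the Hamiltonian.

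The two theorems have different limitations. Theorem~\ref{thm:line} needs only $\mathsf{P}\ne\mathsf{NP}$ and applies to sparse 3-local Hamiltonians, but its constant is small. Theorem~\ref{thm:tight} is nearly tight, but it uses a randomized subexponential reduction, and its instances have quasi-polynomially many targets in terms of $Q$, typically of high weight. We leave open whether a super-constant ratio is $\mathsf{NP}$-hard, and what the best ratio is for targets of bounded weight. Both theorems concern GSC as defined above, and do not bound circuits that use clean ancillas or special values of the angles.

\appendix

\section{Hardness on a line}\label{app:line}

Both reductions start from Dinur's PCP theorem~\cite{dinur}, in the bounded-occurrence form stated in~\cite[Theorem~6]{manurangsi}.

\begin{theorem}[Dinur]\label{thm:pcp}
There are constants $\delta\in(0,1)$ and $D$, and a polynomial-time map from 3CNF formulas with $s$ clauses to 3CNF formulas $\phi$ with $n\le s(\log s)^{O(1)}$ clauses, in which each variable occurs at most $D$ times. If the input is satisfiable, so is $\phi$ (a YES formula). Otherwise every assignment violates at least $\delta n$ clauses of $\phi$ (a NO formula).
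\end{theorem}

By repeating literals and taking disjoint copies, we assume that each clause has exactly three literal occurrences and that $n$ is larger than any required constant.

We first prove a lower bound for Clifford circuits on a line. We then give the reduction and treat YES and NO formulas in turn.

\subsection{A transport bound}

Fix a sequence of one-qubit and nearest-neighbor two-qubit Clifford gates, and positions $q_L<q_R$. A pair $(P,t)$ is a \emph{left sighting} if $P^{(t)}$ is supported on positions $\le q_L$, and a \emph{right sighting} if it is supported on positions $\ge q_R$. For a finite family of sightings of non-identity strings, define the square matrix $R$ over $\F_2$ by
\begin{equation}\label{eq:R}
R[(P,t),(P',t')]=\begin{cases}\omega(P,P')&\text{if they are on opposite sides and }t<t',\\0&\text{otherwise.}\end{cases}
\end{equation}
The following proof uses the classical passage from rank to disjoint paths in linear circuits~\cite{valiant}. The additional point is that the costs of the two directions add up.

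\begin{lemma}\label{lem:transport}
If $\rho=\rank R$, then at least $\frac{\rho}{2}(q_R-q_L)-\rho^2$ two-qubit gates act on the edges between $q_L$ and $q_R$.
\end{lemma}
\begin{proof}
Let $R_\to$ be the block with left rows and right columns, and $R_\leftarrow$ the block with right rows and left columns. Then $\rho=\rank R_\to+\rank R_\leftarrow$. Put $a=\lceil\frac12\rank R_\to\rceil$ and $b=\lceil\frac12\rank R_\leftarrow\rceil$, so that $a+b\ge\rho/2$ and $ab\le\rho^2$.

Form a directed acyclic graph on the nodes $(q,t)$. It has an arc $(q,t-1)\to(q',t)$ if $q=q'$ or if $m_t$ acts on $\{q,q'\}$. Each node carries the two bits of $P^{(t)}$ at position $q$. These are linear in the bits at the preceding nodes, so each arc carries a $2\times2$ matrix. Call the nodes with $q\le q_L$ sources and those with $q\ge q_R$ sinks. Let $\Phi$ be the block matrix whose block from a source to a sink is the sum, over all paths between them, of the product of the arc matrices.

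The entry $R_\to[(P,t),(P',t')]$ is obtained by placing $P^{(t)}$ on the sources of time $t$, applying $\Phi$, and pairing the result at time $t'$ with $P'^{(t')}$ under $\omega$. Indeed, for $t<t'$ this gives $\omega(P^{(t')},P'^{(t')})=\omega(P,P')$, and for $t\ge t'$ there are no paths. Hence $\rank R_\to\le\rank\Phi$.

If a node set $Y$ meets all source--sink paths, splitting each path at its first node in $Y$ factors $\Phi$ through $\F_2^{2|Y|}$. Thus $|Y|\ge a$, and Menger's theorem gives $a$ vertex-disjoint paths from left to right. In the same way there are $b$ vertex-disjoint paths from right to left.

On each of the $q_R-q_L$ edges, let each path claim the gate at which it first crosses that edge in its own direction. Two paths of the same direction never claim the same gate, as they would share an arc. The times claimed by a rightward path increase strictly with position, and those claimed by a leftward path decrease strictly. Two opposite paths therefore claim at most one common gate. So at least $(a+b)(q_R-q_L)-ab$ distinct gates are claimed.
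\end{proof}

\subsection{The reduction}

Algorithm~\ref{alg:line} defines the instance. We write $X(q)$ and $Z(q)$ for $X_q$ and $Z_q$, and call these the two \emph{letters} of the qubit $q$.

\begin{algorithm}[htbp]
\caption{SAT2LINE}\label{alg:line}
\textbf{Input} A formula $\phi$ with $n$ clauses from Theorem~\ref{thm:pcp}.\\
\textbf{Output} A target set $T$ on a line.\\
\textbf{Procedure}
\begin{enumerate}
\item Form a directed multigraph on the $3n$ literal occurrences. Put a directed triangle of \emph{type $0$} on each clause. Join any two occurrences of opposite literals by arcs of \emph{type $1$} in both directions.
\item Call the two ends of the line side $0$ and side $1$. For each occurrence $o$, create a qubit $a_o^0$ on side $0$ and a qubit $a_o^1$ on side $1$, and \emph{link} them.
\item For each arc $e$ of type $\beta$, create a qubit $v_e$ on side $1-\beta$ and two qubits $u_e,u'_e$ on side $\beta$. Link $v_e$ to $u_e$ and to $u'_e$.
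\item For each link $\{q,q'\}$, put into $T$ the four products of a letter of $q$ and a letter of $q'$. These are the \emph{link targets}.
\item For each arc $e=(o,o')$ of type $\beta$, put into $T$ the two \emph{order targets}
\[
P_e=Z(a_o^0)\,Z(a_o^1)\,Z(v_e),\qquad P'_e=X(a_{o'}^\beta)\,Z(u_e)\,X(v_e).
\]
\item Lay out the qubits of side $0$, then $L=n^3$ idle qubits, then the qubits of side $1$.
\end{enumerate}
\end{algorithm}

The algorithm runs in polynomial time. It creates $O(n)$ non-idle qubits and $O(n)$ targets. Each target has weight at most three, and each qubit is in $O(1)$ targets. The links form disjoint \emph{stars}, one for each occurrence and one for each arc. Let $K=\Theta(n)$ be the number of stars.

Suppose that some occurrences have been given values in $\{0,1\}$. A \emph{deadlock} is a directed cycle of arcs of one type $\beta$ whose vertices all have value $\beta$.

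\begin{claim}\label{cl:lineyes}
For a YES formula, $\opt(T)\le KL+O(n^2)$.
\end{claim}
\begin{proof}
Give each occurrence its truth value under a satisfying assignment. There is no deadlock. We move $K$ qubits to the opposite side: every $v_e$, and $a_o^\beta$ for every $o$ of value $\beta$. For each arc $e=(o,o')$ of type $\beta$ we require that
\begin{itemize}
\item $a_o^\beta$ moves before $v_e$, if $o$ has value $\beta$;
\item $v_e$ moves before $a_{o'}^\beta$, if $o'$ has value $\beta$.
\end{itemize}
A cycle among these requirements would be a deadlock, so some order satisfies them all. In this order, swap each moving qubit to the position just beyond the idle qubits. This takes $L+O(n)$ gates per qubit and keeps the idle qubits contiguous.

Every target has all its qubits on one side at some moment between moves. For link targets this holds at the end. For $P'_e$ it holds just after $v_e$ moves. For $P_e$ it holds just after $a_o^\beta$ moves if $o$ has value $\beta$, and at the end otherwise. At that moment Lemma~\ref{lem:single} resolves the target with $O(n)$ gates and restores the configuration.
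\end{proof}

Now take any sequence that resolves $T$, and fix for each target $P$ a time $t(P)$ at which it is resolved. Every target initially meets both sides, so $t(P)\ge1$. Remove from the $L$ middle positions all those in the support of some $P^{(t(P))}$. Each support consists of one position or two adjacent ones. What remains is therefore a union of at most $|T|+1$ maximal intervals, of total length at least $L-2|T|$.

Fix one such interval, and let $q_L$ and $q_R$ be the positions just outside it. Every pair $(P,t(P))$ is then a sighting. So is $(\sigma,0)$ for every letter $\sigma$ of a non-idle qubit. Let $R$ be the matrix of Eq.~\eqref{eq:R} for this family.

\begin{claim}\label{cl:rank}
For a NO formula, $\rank R\ge2K+\eta n$, where $\eta>0$ depends only on $\delta$ and $D$.
\end{claim}
\begin{proof}
Write $R_P$ for the column of $(P,t(P))$. The \emph{far part} of $P$ is the product of those letters of $P$ that initially lie on the side opposite to its sighting. For a letter $\sigma$, let $\bar\sigma$ be the other letter of the same qubit. Then
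\begin{equation}\label{eq:detect}
R_P[(\bar\sigma,0)]=1\quad\Longleftrightarrow\quad\sigma\text{ occurs in the far part of }P.
\end{equation}

\emph{Carried letters.} Call $\sigma$ \emph{carried} if it is the far part of a link target, and choose one such target $P_\sigma$. In every link, both letters of at least one end are carried, since otherwise one of its four targets would have no carried letter. Thus every star has at least two carried letters. Call a star \emph{regular} if it has exactly two. In a regular star of an arc $e$, these must be the letters of $v_e$. In a regular star of an occurrence $o$, they are the letters of one qubit $a_o^\beta$, and we give $o$ the value $\beta$.

\emph{Residuals.} For each order target $P$ define
\[
\widetilde R_P=R_P+\sum_{\sigma}R_{P_\sigma},
\]
where the sum runs over the carried letters in the far part of $P$. Call $P$ \emph{regular} if $\widetilde R_P=0$. By Eq.~\eqref{eq:detect}, all letters in the far part of a regular target are carried. Also by Eq.~\eqref{eq:detect}, on the rows $(\bar\sigma,0)$ with $\sigma$ carried, the columns $R_{P_\sigma}$ form an identity matrix and all columns $\widetilde R_P$ vanish. Writing $\widetilde R$ for the matrix of the latter columns, we obtain
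\[
\rank R\ \ge\ \#\{\text{carried letters}\}+\rank\widetilde R .
\]

Anticommuting strings share a qubit, so $R$ has $O(1)$ nonzero entries in each row and column. Each $\widetilde R_P$ is a sum of at most three columns of $R$, and each column is used $O(1)$ times. Hence $\widetilde R$ also has $O(1)$ nonzero entries in each row and column. A greedy choice then finds a constant fraction of its nonzero columns with pairwise disjoint supports. If $y$ is the total number of irregular stars and irregular order targets, it follows that
\begin{equation}\label{eq:excess}
\rank R\ge2K+\Omega(y).
\end{equation}

\emph{Every deadlock contains an arc whose star or one of whose order targets is irregular.} Suppose that this fails for a deadlock of type $\beta$, and let $e=(o,o')$ be one of its arcs. The letter $Z(a_o^{1-\beta})$ is not carried, so the far part of $P_e$ is $Z(a_o^\beta)$. Thus $P_e$ is sighted on side $1-\beta$, and $R_{P_e}$ equals the column of a link target in the star of $o$. Likewise $Z(u_e)$ is not carried, so the far part of $P'_e$ is $X(v_e)$. Thus $P'_e$ is sighted on side $\beta$, and $R_{P'_e}$ equals the column of a link target in the star of $e$.

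The support of $P'_e$ avoids the star of $o$, so $R_{P_e}$ vanishes in the row of $P'_e$. But $P_e$ and $P'_e$ anticommute and are sighted on opposite sides. By Eq.~\eqref{eq:R}, $t(P_e)\le t(P'_e)$. Equality is impossible, because strings with disjoint supports at the same time commute.

Let $f=(o',o'')$ be the next arc of the deadlock. The target $P_f$ is sighted on side $1-\beta$, anticommutes with $P'_e$, and avoids the star of $e$. The same argument applied to the column $R_{P'_e}$ gives $t(P'_e)<t(P_f)$. Hence $t(P_e)<t(P_f)$ for all consecutive arcs of a cycle, a contradiction.

\emph{Decoding.} Call a clause \emph{spoiled} if one of its occurrences has an irregular star, or is incident to an arc with an irregular star or order target. At most $2y$ clauses are spoiled. By the preceding step, every unspoiled clause has an occurrence of value $1$, and no two occurrences of value $1$ in unspoiled clauses are opposite literals. Some assignment therefore satisfies all unspoiled clauses. Thus $2y\ge\delta n$, and Eq.~\eqref{eq:excess} proves the claim.
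\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
The columns of $R$ at time $0$ vanish, so $\rank R\le|T|$. Distinct intervals involve disjoint sets of edges. For a NO formula, Lemma~\ref{lem:transport} and Claim~\ref{cl:rank}, summed over the intervals, show that the number of two-qubit gates is at least
\[
\Big(K+\frac{\eta n}{2}\Big)(L-2|T|)-(|T|+1)|T|^2=KL+\frac{\eta}{2}n^4-O(n^3).
\]
For a YES formula, Claim~\ref{cl:lineyes} gives at most $KL+O(n^2)$ gates in total. Since $KL=\Theta(n^4)$, the two bounds differ by a constant factor greater than one.
\end{proof}

\section{A nearly tight bound for every architecture}\label{app:tight}

The reduction uses several earlier ideas. The graph of partial assignments, and the two-sided count in Claim~\ref{cl:pair}, adapt Manurangsi's reduction for Densest $k$-Subgraph~\cite{manurangsi}. Random subsampling of that graph appears in Chalermsook et al.~\cite{chalermsook}. One dense subgraph is not enough here, because a compiler must resolve every target. To cover all edges we follow Feige and Kilian~\cite{feigekilian} in making the solutions locally independent of the witness, using a variant of the randomizing tableaux in~\cite{dfkns}. The final lower bound is a counting argument in the manner of Shannon~\cite{shannon}.

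Let $\phi$ be a formula with $n$ clauses from Theorem~\ref{thm:pcp}. Implicit constants may depend on $\theta$, $\delta$ and $D$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Masking the witness}

Set $\kappa=\lceil2/\theta\rceil$, $h=6\kappa+1$ and $J=h^3$. Represent each variable of $\phi$ as the sum over $\F_2$ of $h$ new bits, its \emph{shares}. The negation of a literal is a sum of $h$ terms, each a share or a negated share. Multiplying out three such sums, we can write the indicator that a given clause is false as $g_1+\dots+g_J$, where each $g_j$ depends on at most three shares.

Give each clause a \emph{table} of new bits $u_{i,j}$ ($0\le i\le h$, $1\le j\le J$) and $w_{i,j}$ ($1\le i\le h$, $1\le j<J$), with the convention $w_{i,0}=w_{i,J}=0$. Impose the \emph{checks}
\begin{equation}\label{eq:checks}
u_{0,j}=g_j,\qquad u_{i,j}=u_{i-1,j}+w_{i,j-1}+w_{i,j},\qquad u_{h,j}=0
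\end{equation}
for $1\le i\le h$ and $1\le j\le J$. Each check involves at most four bits. Let $\ell$ be the total number of shares and table bits, so that $n\le\ell=O(n)$.

The \emph{block} of a variable consists of its shares and the tables of the clauses containing it. There are at most $3n$ blocks, each of size at most a constant $B$. A set of bit positions is \emph{light} if it meets every block in at most $2\kappa$ positions. Put $f=\delta n/(3D)$.

\begin{claim}\label{cl:mask}
\begin{enumerate}
\item[(a)] For a NO formula, every $x\in\{0,1\}^\ell$ violates at least $f$ checks on pairwise disjoint sets of bits.
\item[(b)] Given $\phi$, a light set $I$ and $\sigma\in\{0,1\}^I$, one can compute a number $\pi(\sigma)\in\{0\}\cup[16^{-|I|},1]$ in time $8^{|I|}n^{O(1)}$ such that the following holds. For a YES formula there is a distribution $\mathcal D$ on strings satisfying all checks with $\Pr_{x\sim\mathcal D}[x|_I=\sigma]=\pi(\sigma)$ for all light $I$ and all $\sigma$.
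\end{enumerate}
\end{claim}
\begin{proof}
(a) The checks of one table sum to $g_1+\dots+g_J=0$. The assignment encoded by the shares falsifies at least $\delta n$ clauses, and each of their tables thus has a violated check. Greedily select $\delta n/(3D)$ or more of these clauses with no variable in common.

(b) Fix a satisfying assignment, and choose the shares uniformly subject to encoding it. In each table, independently, choose the $w_{i,j}$ uniformly subject to
\[
\sum_{i=1}^hw_{i,j}=g_1+\dots+g_j\qquad(1\le j<J).
\]
This equation also holds for $j=0$ and, since the clause is true, for $j=J$. Define the $u_{i,j}$ by the first two families in Eq.~\eqref{eq:checks}. The third family then holds too. This defines $\mathcal D$.

Let $I$ be light. Every table lies in a block, so it has a first index $i^*\in\{1,\dots,h\}$ such that no $w_{i^*,j}$ is in $I$. Call the bits $w_{i,j}$ with $i\ne i^*$ \emph{free}. The free bits of all tables are jointly uniform and independent of the shares. Moreover,
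\[
u_{i,j}=\begin{cases}g_j+\sum_{i'\le i}(w_{i',j-1}+w_{i',j})&\text{if }i<i^*,\\[2pt]
\sum_{i'>i}(w_{i',j-1}+w_{i',j})&\text{if }i\ge i^*.\end{cases}
\]
So every bit in $I$ is an explicit function of at most three shares plus a linear function of free bits. The shares of a variable enter only through bits in its block. Hence at most $6\kappa<h$ shares of each variable are involved, and the involved shares are jointly uniform, whatever the satisfying assignment.

For any formula, define $\pi(\sigma)$ as the probability that these explicit expressions equal $\sigma$ when the involved shares and the free bits are uniform. To compute it, enumerate the at most $8^{|I|}$ values of the involved shares and solve a linear system of $|I|$ equations for each. Each conditional probability is either $0$ or at least $2^{-|I|}$, which gives the stated range.
\end{proof}

\subsection{The reduction}

Let $p$ be the power of two with $n^{-\theta}/2<p\le n^{-\theta}$. Define
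\[
\gamma=\frac{p^4f}{2},\quad r=\Big\lceil\frac{4\ell}{\gamma}\Big\rceil,\quad\Delta=2r^2,\quad Q=2^{\lfloor\gamma/(16r)\rfloor},\quad\alpha=(1-p)^\ell,\quad W=\Big\lceil\frac{Q}{4\alpha}\Big\rceil .
\]
Then $Q^{4r}\le e^{\gamma/4}$, and
\begin{equation}\label{eq:sizes}
\gamma=\Theta(n^{1-4\theta}),\quad\Delta=\Theta(n^{8\theta}),\quad\log Q=\Theta(n^{1-8\theta}),\quad\log W=O(n^{1-\theta}).
\end{equation}
In particular, $Q$ grows faster than every power of $n$, and $\log W=o(Q)$.

A \emph{view} is a string in $\{0,1,*\}^\ell$. It \emph{reveals} the positions at which it is not $*$. A view is \emph{valid} if it violates no check that it reveals completely. It is \emph{thin} if it reveals at most $\kappa$ positions of each block and at most $8p\ell$ positions in total. Two views are \emph{compatible} if they agree at every position that both reveal.

Let $\mu$ be the distribution on views whose coordinates are independently $0$, $1$ or $*$ with probabilities $p$, $p$ and $1-2p$. A view drawn from $\mu$ is compatible with a given $x\in\{0,1\}^\ell$ with probability $\alpha$.

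\begin{algorithm}[htbp]
\caption{SAT2GSC}\label{alg:tight}
\textbf{Input} A formula $\phi$ with $n$ clauses from Theorem~\ref{thm:pcp}.\\
\textbf{Output} A target set $T\subseteq\{I,Z\}^{\otimes Q}$, or ``reject''.\\
\textbf{Procedure}
\begin{enumerate}
\item Draw views $v_1,\dots,v_W$ independently from $\mu$. Let $G$ be the graph on the indices of the thin valid views, with an edge $ij$ whenever $v_i$ and $v_j$ are compatible.
\item For each edge $e=ij$, merge $v_i$ and $v_j$ into a partial assignment $\sigma$, whose domain is light. Compute the weight $\pi_e=\pi(\sigma)$.
\item For $\lambda=0,\dots,\ell$, let $E_\lambda=\{e:2^{-\lambda}\le\pi_e<2^{1-\lambda}\}$. Let $E$ be a class $E_\lambda$ of largest total weight. Reject if $|E|<Q^{3/2}$.
\item Draw $z_1,\dots,z_W\in\F_2^Q$ independently and uniformly. Reject unless the vectors $z_i+z_j$, $ij\in E$, are distinct and nonzero.
\item Output $T=\{Z^{z_i+z_j}:ij\in E\}$.
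\end{enumerate}
\end{algorithm}

Each $\sigma$ in Algorithm~\ref{alg:tight} fixes at most $16p\ell$ bits. So the algorithm runs in time $2^{O(n^{1-\theta})}$, and every positive weight is at least $2^{-64p\ell}\ge2^{-\ell}$ and belongs to some class. Step 4 rejects with probability $O(W^42^{-Q})=o(1)$. Whenever $T$ is output, $|T|=|E|$.

\subsection{YES formulas}

\begin{claim}\label{cl:yes}
For a YES formula, with high probability the algorithm outputs a set $T$ that is resolved by $O(n^2|T|)$ CNOT and SWAP gates, in every hardware model.
\end{claim}
\begin{proof}
For $x\in\{0,1\}^\ell$, let $S_x$ be the set of indices of thin views compatible with $x$. Conditioned on being compatible with $x$, a view reveals each position independently with probability $p/(1-p)\le2p$. By a union bound and Markov's inequality, it fails to be thin with probability at most $3n(2pB)^\kappa+1/4\le1/2$. Thus $|S_x|$ is binomial with mean between $Q/8$ and $Q/4+1$. By Chernoff's bound, with probability $1-2^\ell e^{-\Omega(Q)}$,
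\[
Q/16\le|S_x|\le Q/2\qquad\text{for all }x .
\]
Fix views with this property.

If $x$ satisfies all checks, then $S_x$ is a clique of $G$. By Claim~\ref{cl:mask}(b), $\pi_e=\Pr_{x\sim\mathcal D}[e\subseteq S_x]$ for every edge $e$. Consequently
\[
\sum_e\pi_e=\mathbb E_{x\sim\mathcal D}\binom{|S_x|}{2}=\Omega(Q^2).
\]
The chosen class $E=E_\lambda$ therefore satisfies $2^{-\lambda}|E|=\Omega(Q^2/n)$, and step 3 does not reject.

Draw $\lceil2^\lambda(1+\ln|E|)\rceil=O(n^2|E|/Q^2)$ independent strings $x$ from $\mathcal D$. A given edge of $E$ lies in none of the resulting sets $S_x$ with probability less than $1/|E|$. Hence some family of $O(n^2|E|/Q^2)$ sets $S_x$ covers $E$. Fix such a family before the labels are drawn. After discarding redundant sets, it has at most $|E|\le W^2$ members.

The labels in one set are linearly dependent with probability at most $2^{-Q/2}$. So with high probability they are independent in every set of the family. Apply Lemma~\ref{lem:clique} to each set and concatenate the sequences.
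\end{proof}

\subsection{NO formulas}

For $A\subseteq\{1,\dots,\ell\}\times\{0,1\}$, let $[A]$ be the set of valid views all of whose revealed (position, value) pairs lie in $A$. Put
\[
A^\perp=\{(i,\beta):(i,1-\beta)\notin A\},\qquad\zeta=\alpha e^{-\gamma}.
\]
Call $A$ \emph{small} if $\mu([A])\le\zeta$.

\begin{claim}\label{cl:pair}
For a NO formula and any $A$, at least one of $A$ and $A^\perp$ is small.
\end{claim}
\begin{proof}
At each position, either $A$ and $A^\perp$ allow the same single value, or one allows both values and the other allows none. Let $d$ be the number of positions of the second kind. If validity is ignored, the product of the two measures is
\[
(1-p)^{2(\ell-d)}(1-2p)^d\le\alpha^2e^{-p^2d}.
\]
Extend the single allowed values to a string $x$. By Claim~\ref{cl:mask}(a), at least $\max(f-d,0)$ disjoint checks violated by $x$ avoid the $d$ exceptional positions. Condition a view on having all its revealed pairs in $A$. It then reveals each of these checks completely with probability at least $p^4$, independently, and any such event makes it invalid. Hence
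\[
\mu([A])\,\mu([A^\perp])\le\alpha^2e^{-p^2d-p^4\max(f-d,0)}\le\alpha^2e^{-p^4f}=\zeta^2.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:sparse}
For a NO formula, with high probability every set of $k\le Q^2$ vertices of $G$ spans at most $\Delta k$ edges.
\end{claim}
\begin{proof}
We exclude two events. The first is that $[A]$ contains $v_i$ for at least $r$ indices $i$, for some small $A$. Since $W\zeta\le Qe^{-\gamma}\le e^{-\gamma/2}$, its probability is at most $4^\ell(W\zeta)^r\le4^\ell e^{-2\ell}=o(1)$.

For the second event, define a \emph{pattern} of size $k$ to consist of
\begin{itemize}
\item a list of $k$ distinct indices from $\{1,\dots,W\}$;
\item a set of at least $(1-\frac1{2r})k$ \emph{marked} indices in the list;
\item for each marked index, a set of $r$ indices earlier in the list.
\end{itemize}
For a marked index $j$, let $A_j$ be the set of all pairs revealed by the $r$ earlier views chosen for it. The pattern \emph{occurs} if, for every marked $j$, the set $A_j^\perp$ is small and $v_j\in[A_j^\perp]$.

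Draw the views in the order of the list. Then $A_j$ is determined before $v_j$ is drawn, so a fixed pattern occurs with probability at most $\zeta^{(1-1/(2r))k}$. For $k\le Q^2$ there are at most $W^k(1+k^r)^k\le(2WQ^{2r})^k$ patterns. As $\ln(1/\zeta)\le2\ell$, we have $\zeta^{-1/(2r)}\le e^{\ell/r}\le e^{\gamma/4}$, and so
\[
2WQ^{2r}\zeta^{1-1/(2r)}\le2Q^{2r+1}e^{-3\gamma/4}\le e^{-\gamma/2}.
\]
The second event is that some pattern of size between $1$ and $Q^2$ occurs. Its probability is at most $\sum_{k\ge1}e^{-\gamma k/2}=o(1)$.

Suppose that neither event happens and that the claim fails. Repeatedly deleting vertices of degree less than $\Delta$ from an offending set leaves a nonempty subgraph with $k\le Q^2$ vertices and minimum degree at least $\Delta$. In a uniformly random order of this subgraph, a vertex has fewer than $r$ earlier neighbors with probability at most $r/(\Delta+1)\le1/(2r)$. So in some order at least $(1-\frac1{2r})k$ vertices have at least $r$ earlier neighbors. Mark these vertices and choose $r$ earlier neighbors for each.

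For a marked $j$, the $r$ chosen views lie in $[A_j]$, so $A_j$ is not small. By Claim~\ref{cl:pair}, $A_j^\perp$ is small. The view $v_j$ is valid and compatible with the chosen views, so $v_j\in[A_j^\perp]$. Thus the pattern occurs, a contradiction.
\end{proof}

We prove the circuit lower bound in a setting that contains all hardware models and both network problems. Allow arbitrary one-qubit Clifford gates, and arbitrary two-qubit Clifford gates on any pair. Say that $P$ is \emph{exposed} at time $t$ if $P^{(t)}$ has weight at most two.

\begin{claim}\label{cl:no}
For a NO formula, with high probability either the algorithm rejects, or every sequence that exposes all of $T$ contains $\Omega(Q|T|/n)$ two-qubit gates.
\end{claim}
\begin{proof}
Commute all one-qubit gates to the end of the sequence. This replaces each two-qubit gate by another Clifford gate on the same pair, and changes each $P^{(t)}$ only by one-qubit conjugations, which preserve weight. We may thus assume that there are only two-qubit gates.

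Put $g=\lfloor Q^2/\log Q\rfloor$. A \emph{window} is an arbitrary initial Clifford operator followed by $g$ two-qubit gates, with identity gates allowed. Only the linear action on $\F_2^{2Q}$ matters. There are at most $2^{4Q^2}$ initial actions and at most $720\binom Q2\le Q^3$ choices for each gate. So there are at most $2^{7Q^2}$ windows. Each exposes at most $16Q^2(g+1)\le Q^5$ strings.

Consider a forest with $16Q$ edges on $\{1,\dots,W\}$. Its edges have linearly independent incidence vectors, so the corresponding sums $z_i+z_j$ are independent and uniform. A fixed window exposes all the strings $Z^{z_i+z_j}$ of this forest with probability at most $(Q^52^{-Q})^{16Q}$. The probability that this happens for some window and some forest is at most
\[
2^{7Q^2}\big(W^2Q^52^{-Q}\big)^{16Q}\le2^{-Q^2},
\]
because $W^2Q^5\le2^{Q/2}$. Assume that it does not happen, and that the conclusion of Claim~\ref{cl:sparse} holds.

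The edges of $E$ whose targets are exposed by one window then have a spanning forest with fewer than $16Q$ edges. They therefore touch fewer than $32Q\le Q^2$ vertices, and by Claim~\ref{cl:sparse} there are at most $32Q\Delta$ of them. A sequence of $k$ gates is covered by at most $k/g+1$ windows. If it exposes all of $T$, then
\[
k\ge g\Big(\frac{|T|}{32Q\Delta}-1\Big)=\Omega\Big(\frac{Q|T|}{\Delta\log Q}\Big),
\]
where we used $|T|\ge Q^{3/2}\ge64Q\Delta$. Finally, $\Delta\log Q=\Theta(n)$ by Eq.~\eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Given a 3CNF formula with $s$ clauses, apply Theorem~\ref{thm:pcp} and then Algorithm~\ref{alg:tight}. Answer ``unsatisfiable'' if the algorithm rejects. Otherwise run the assumed approximation algorithm on $T$.

By Claims~\ref{cl:yes} and~\ref{cl:no}, except with probability $o(1)$, a YES formula yields an instance with optimum $O(n^2|T|)$, and a NO formula is rejected or yields an instance with optimum $\Omega(Q|T|/n)$. These bounds also hold for parity networks and Pauli networks, since a SWAP is three CNOT gates. By Eq.~\eqref{eq:sizes}, their quotient is
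\[
\Omega(Q/n^3)=\Omega\big(Q/(\log Q)^{3/(1-8\theta)}\big),
\]
which exceeds $Q/(\log Q)^c$ for large $n$. Comparing the output with the lower bound of Claim~\ref{cl:no} therefore decides satisfiability with bounded error. The instance has size $2^{O(n^{1-\theta})}$ and $n\le s(\log s)^{O(1)}$, so the total time is $\exp\big(s^{1-\theta}(\log s)^{O(1)}\big)$.
\end{proof}

\end{document}
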